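# Optimal Rates for Amortised MCMC with Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortised MCMC trains a generative model on its own samples, each moved by one step of a Markov kernel that preserves the target. The usual justification requires the model class to contain every intermediate law of the chain. We determine what is possible when the class only contains the target, or an approximation of it. Consider any class of $N$ models with total variation diameter bounded away from one, and any kernel with spectral gap $\gamma$. We show that $O(\log N/(\gamma\varepsilon^2))$ single transitions suffice to reach Hellinger error $\varepsilon$. The kernel is a black box and need not be reversible, and likelihood ratios may be unbounded. The rate is optimal, even among methods that run long chains. Misspecification is amplified by a factor of order $1/\gamma$, which is optimal for amortised learners. Every method that fits the model to the outputs of the kernel alone needs at least order $1/\gamma$ times more transitions.

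## 1 Introduction

Markov chain Monte Carlo pays for a long simulation whenever a new sample is needed. Amortised MCMC (Li et al., 2017) stores the progress of the simulation in a generative model instead. One draws from the current model, applies a Markov kernel $K$ that leaves the target $\pi$ invariant, and refits the model to the result. For a model class $\mathcal Q$ and a divergence $\mathsf D$, the population iteration is

$$q_{k+1}\in\operatorname*{argmin}_{q\in\mathcal Q}\ \mathsf D(q_kK,\,q).\tag{1}$$

If $\mathcal Q$ is closed under $q\mapsto qK$, then (1) reproduces the chain. Closure is a strong requirement, since it concerns what the kernel does to every incorrect model. The natural statistical assumption is *realizability*, $\pi\in\mathcal Q$, and under it (1) can fail. For example, take $\mathcal Q=\{q,\pi\}$ and $K(x,\cdot)=(1-\gamma)\delta_x+\gamma\pi$. Maximum likelihood started at $q$ stays there forever if $(1-\gamma)\mathsf{KL}(q,\pi)>\gamma\,\mathsf{KL}(\pi,q)$.

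We ask whether some other use of the same data learns $\pi$ under realizability alone, and at what cost. To our knowledge this question has remained open for general model classes.

Let $\mathcal Q$ be a set of $N$ probability densities on a measurable space $\mathcal X$, with respect to a $\sigma$-finite measure. Each density is defined and finite everywhere, and can be evaluated and sampled. The kernel $K$ and its invariant law $\pi$ are unknown. At each time $t=1,\dots,n$, an *amortised learner* selects $q_t\in\mathcal Q$, possibly at random and using the past. It then observes

$$X_t\sim q_t,\qquad Y_t\sim K(X_t,\cdot).\tag{2}$$

After $n$ transitions it returns an estimate $\widehat q$. Thus every chain has length one and starts from a model in the class.

**Contribution.**

- We give an amortised learner whose squared Hellinger error is of order $(\alpha+n^{-1}\log N)/\gamma$ with high probability (Theorem 1). Here $\alpha$ is the squared approximation error for $\pi$ alone. The only structural condition on $\mathcal Q$ is that its elements overlap.
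- We prove that both terms are optimal and that overlap cannot be dropped (Theorem 4).
- We show that discarding the starting points $X_t$, as (1) does, raises the cost from order $1/\gamma$ to at least order $1/\gamma^2$.

**Notations.** We identify densities with the corresponding measures. We use $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\mathsf{TV}(p,q)=1-\int p\wedge q$, so that $\mathsf H^2/2\le\mathsf{TV}\le\mathsf H$. For a function $f$ and a finite measure $m$ on $\mathcal X$, put

$$\nabla f(x,y)=f(y)-f(x),\qquad \langle g\rangle_m=\iint g(x,y)\,K(x,dy)\,m(dx),\qquad \mathcal E_m(f)=\langle(\nabla f)^2\rangle_m .$$

For two densities, define the asymmetric discrepancy

$$V(p,q)=\operatorname{Var}_p\Big(\frac q{p+q}\Big).$$

The symbol $\lesssim$ hides absolute constants only.

## 2 Related work

Li et al. (2017) introduced iteration (1) and pointed out its similarity to temporal difference learning. Related schemes include MCMC teaching (Xie et al., 2018) and the one-step implicit samplers of Pauline et al. (2026). We know of no finite-sample guarantee for these methods under realizability alone.

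The standard way to analyse (1) is through perturbation bounds for Markov chains (Mitrophanov, 2005; Rudolf and Schweizer, 2018). Suppose that $K$ contracts total variation by a factor $1-\gamma$ and that each fit has error $\eta$. The limiting error is then at most $\eta/\gamma$. If $\mathcal Q$ approximates every $q_kK$ well enough, $m$ samples per fit give $\eta\lesssim\sqrt{\log N/m}$. About $1/\gamma$ fits are needed, so the total cost is $\log N/(\gamma^3\varepsilon^2)$ up to logarithms. For overlapping models, Theorem 1 removes the closure assumption, needs only a spectral gap, and replaces $\gamma^{-3}$ by $\gamma^{-1}$.

Other work trains a proposal inside a persistent chain and uses the target density. Gabrié et al. (2022) derive rates in idealized regimes, where the learned law is frozen or exactly follows the law of the walkers. Samsonov et al. (2022) prove convergence to stationary points of the training loss.

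Stationary laws have also been estimated from a fixed batch of transitions (Liu et al., 2018; Wen et al., 2020). Those methods need the data to cover $\pi$, together with a sufficiently rich class of iterates or test functions. For value functions, Xie and Jiang (2021) removed the closure assumption by a tournament, under a strong coverage condition. Our learner is not given a distribution that covers $\pi$ with a bounded density ratio independent of $N$.

Several ingredients of the proof have precedents. The multiplicative update is Prod (Cesa-Bianchi et al., 2007), applied to centred gains as in Gaillard et al. (2014). Koolen et al. (2016) showed that second-order updates give fast rates under a Bernstein condition. Puchkin et al. (2026) obtain fast rates for Schrödinger potentials by bounding a one-transition variance by the excess risk, and then using mixing to control the full variance. Lemmas B.3 and B.4 have the same two-step structure. The identity in Lemma B.3 is the classical decomposition of the Brier score (Savage, 1971), and selection by pairwise comparisons follows the tradition of Birgé (2006). The new ingredient is the pooling rule (3). It centres the gains exactly, keeps them bounded, and can be simulated within protocol (2).

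## 3 Main result

Our first assumption is the Poincaré inequality. For a reversible kernel, its best constant is the usual spectral gap. We assume neither reversibility nor aperiodicity.

**Assumption 1.** We have $\pi K=\pi$. For some $\gamma\in(0,1]$, every bounded measurable $f$ satisfies $\mathcal E_\pi(f)\ge2\gamma\operatorname{Var}_\pi(f)$.

The second assumption concerns only the class, so the learner can check it.

**Assumption 2.** For some $\kappa\in(0,1]$, we have $\mathsf{TV}(q,q')\le1-\kappa$ for all $q,q'\in\mathcal Q$.

The models may have different supports, and no point has to belong to all of them. Appendix A shows how to obtain this condition from a rough initial guess or from tempering.

**Assumption 3.** Some $q^\circ\in\mathcal Q$ satisfies $\mathsf H^2(q^\circ,\pi)\le\alpha$.

Nothing is assumed about the laws $qK$.

**Pooling.** Put $\ell=\kappa/8$, and let $w$ be a probability vector on $\mathcal Q$ with positive entries. For $x\in\mathcal X$, let $w_+(x)=w\{q:q(x)>0\}$. If $w_+(x)>\ell$, define $\mu(x)$ as the unique positive solution of

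$$\sum_{q\in\mathcal Q}w(q)\Big(\frac{q(x)}{q(x)+\mu(x)}\Big)^2=\ell,\qquad\text{and set}\quad v_q(x)=\frac{q(x)}{q(x)+\mu(x)}.\tag{3}$$

If $w_+(x)\le\ell$, set $\mu(x)=0$. In that case put $v_q(x)=1$ when $q(x)>0$, and $v_q(x)=\sqrt{(\ell-w_+(x))/(1-w_+(x))}$ otherwise.

**The learner.** Fix $\delta\in(0,1)$ and let $w_1$ be uniform. Write $\mu_t$ and $v_{t,q}$ for the functions built from $w_t$. At time $t$:

1. Draw $q_t\sim w_t$ and observe $(X_t,Y_t)$ as in (2).
2. Put $b_t=v_{t,q_t}(X_t)\big(1-v_{t,q_t}(X_t)\big)$. For each $q\in\mathcal Q$, compute
$$\xi_t(q)=b_t\big(v_{t,q}(Y_t)^2-v_{t,q}(X_t)^2\big),\qquad s_t(q)=b_t\big(v_{t,q}(Y_t)-v_{t,q}(X_t)\big)^2 .$$
3. Set $w_{t+1}(q)=w_t(q)\big(1+\xi_t(q)/4\big)$.

The weights remain a positive probability vector, because $|\xi_t(q)|\le1/4$ and $\sum_qw_t(q)\xi_t(q)=b_t(\ell-\ell)=0$. At the end, let

$$\tau=40\log(2N/\delta)+90\,n\ell\alpha,\qquad \mathcal S=\Big\{q\in\mathcal Q:\sum_{t=1}^ns_t(q)\le\tau\Big\},$$

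and return

$$\widehat q\in\operatorname*{argmin}_{r\in\mathcal S}\ \max_{q\in\mathcal S}V(r,q).\tag{4}$$

If $\mathcal S$ is empty, return any model. The learner uses $\kappa$, $\alpha$ and $\delta$, but does not need to know $\gamma$.

**Theorem 1.** *Under Assumptions 1–3, for every $n\ge1$, with probability at least $1-\delta$,*

$$\mathsf H^2(\widehat q,\pi)\lesssim\frac1{\gamma\kappa^5}\Big(\alpha+\frac{\log(2N/\delta)}{\kappa\,n}\Big).$$

One restart confines the dependence on $\kappa$ to an initial phase.

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1–3 hold, let $\varepsilon\in(0,1)$, and suppose that $\alpha\le c\gamma(\varepsilon^2\wedge\kappa^5)$. Then an amortised learner attains $\mathsf H(\widehat q,\pi)\le\varepsilon$ with probability at least $1-\delta$, using*

$$n\lesssim\frac{\log(2N/\delta)}\gamma\Big(\frac1{\varepsilon^2}+\frac1{\kappa^6}\Big)$$

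*transitions.*

**Remark 3.** The result extends in three ways.

(a) *Infinite classes.* If an infinite class contains $\pi$, take $\mathcal Q$ to be a Hellinger net of it, with radius $\sqrt\alpha$ as in Corollary 2. Suppose the covering numbers at radius $r$ are at most $(C/r)^D$. For fixed $C$, $\kappa$ and $\delta$, the cost is then $O\big(D\log(2/(\gamma\varepsilon))/(\gamma\varepsilon^2)\big)$.

(b) *Restricted gap.* The proof applies the Poincaré inequality only to functions of the vector $(q(x))_{q\in\mathcal Q}$ that are invariant under its rescaling. If the likelihood ratios in $\mathcal Q$ depend on $x$ only through a statistic $T(x)$, it suffices to assume the inequality for functions of $T$. The chain itself need not be ergodic.

(c) *Conditional targets.* Suppose each round has a fresh context $z$ drawn from a known law, with models $q(\cdot\mid z)$, kernel $K_z$ and target $\pi_z$. Let Assumptions 1 and 2 hold for every $z$, and Assumption 3 on average over $z$. Then Theorem 1 holds with $V$ and $\mathsf H^2$ averaged over $z$. One transition per context is therefore enough.

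## 4 Lower bounds

Call an amortised learner *output-only* if it never looks at the points $X_t$. It may still draw any number of independent samples from the models. This covers (1) with any divergence that is estimated from kernel outputs and fresh model samples.

In each part below, the class is fixed and known, and all kernels are irreducible and reversible. The estimate may be any distribution.

**Theorem 4.**

*(i) Let $N\ge8$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1/10]$. There are instances satisfying Assumptions 1–3 with $\kappa=1/2$ and $\alpha=0$ for which the following holds. Attaining $\mathsf H(\widehat q,\pi)\le\varepsilon$ with probability $2/3$ on every instance requires*
$$n\ge\frac{\log N}{75\,\gamma\varepsilon^2},$$
*even if the learner may choose the points $X_t$ arbitrarily.*

*(ii) On the same instances, an output-only learner requires $n\ge\log N/(150\,\gamma^2\varepsilon^2)$.*

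*(iii) Let $0<\alpha\le\gamma\le1/4$. There are two instances satisfying Assumptions 1–3 with $N=2$ and $\kappa=1/2$ for which the following holds. For every $n$ and every amortised learner, on one of the instances $\mathsf H^2(\widehat q,\pi)\ge\alpha/(576\gamma)$ with probability at least $1/2$.*

*(iv) Let $\kappa\le1/25$ and $N=\lceil1/\kappa\rceil$. There are instances satisfying Assumptions 1–3 with $\gamma=1/6$ and $\alpha=0$ for which the following holds. An amortised learner needs $n\ge1/(4\kappa)$ to attain $\mathsf H(\widehat q,\pi)\le1/2$ with probability $2/3$ on every instance.*

Part (i) allows the choice $X_{t+1}=Y_t$. For realizable classes with constant overlap, one-step chains are therefore as efficient as long chains in the minimax sense. Parts (iii) and (iv) identify where amortisation has a price. The chains in (iv) mix in a constant number of steps, yet an amortised learner needs order $N$ transitions rather than $\log N$.

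## 5 Conclusion

For overlapping models, realizability is enough for amortised MCMC, and the minimax cost is of order $\log N/(\gamma\varepsilon^2)$. Attaining it requires comparing each output of the kernel with its input.

The result has three limitations. The initial cost must be polynomial in $1/\kappa$, but we only place its exponent between $1$ and $6$. The learner enumerates $\mathcal Q$, so the guarantee is statistical rather than computational. Finally, the lower bounds concern black-box access to $K$ and do not cover learners that also evaluate the target density.

## A On Assumption 2

In each of the following situations, an arbitrary class can be reduced to one that satisfies Assumption 2.

*A rough initial guess.* Suppose we know a law $\nu$ with $\mathsf{TV}(\nu,\pi)\le r$, where $r+\sqrt\alpha<1/2$. Keep the models within total variation $r+\sqrt\alpha$ of $\nu$. This subclass contains $q^\circ$ and has $\kappa\ge1-2r-2\sqrt\alpha$.

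*Restarts.* Suppose $\pi\in\mathcal Q$ and $K(x,\cdot)\ge\beta\nu$ for all $x$, with $\beta$ and the law $\nu$ known. Discounted occupancy measures are invariant laws of such kernels. Then $\pi\ge\beta\nu$, and keeping the models with $q\ge\beta\nu$ gives $\kappa\ge\beta$. Also $\mathcal E_\pi(f)\ge\beta\operatorname{Var}_\pi(f)$, so Assumption 1 holds with $\gamma=\beta/2$.

*Tempering.* Let $\pi_0$ be known, and let $\pi_1,\dots,\pi_L$ satisfy $\mathsf{TV}(\pi_{j-1},\pi_j)\le1/8$. Suppose each $\pi_j$ has a kernel for which Assumptions 1 and 3 hold, with $\alpha\le c\gamma\varepsilon^2$ for a small absolute $c$ and $\varepsilon\le1/16$. Take an estimate of $\pi_{j-1}$ with Hellinger error at most $1/16$. The total variation ball of radius $1/4$ around it contains the best model for $\pi_j$ and has $\kappa\ge1/2$. Applying Theorem 1 to these balls in turn learns $\pi_L$ to error $\varepsilon$ with $O\big(\gamma^{-1}(L+\varepsilon^{-2})\log(2NL/\delta)\big)$ transitions.

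## B Proof of Theorem 1

Throughout this appendix we write $p=q^\circ$.

### B.1 Proof insights

Suppose that $p=\pi$. The function $u=\pi/(\pi+\mu)$ is the Bayes predictor for distinguishing $\pi$ from $\mu$. Evaluating it at $Y$ instead of $X$ increases its Brier risk by exactly $\mathcal E_\mu(u)+\mathcal E_\pi(u)$. By invariance, the part of the risk that comes from $\pi$ does not change. The whole increase is therefore visible under $\mu$, which we can simulate. As a result, the mean gain of the true model dominates its second moment.

The weight of the true model cannot grow by more than a factor $N$, so these energies sum to $O(\log N)$. The spectral gap then shows that every model of low energy is nearly proportional to $\pi$ where $\pi$ has its mass. Such a model may still put extra mass elsewhere. Rule (4) excludes this possibility.

### B.2 Rigorous proof

We use five lemmas, proved in Appendix B.3. In their statements, $w$ is any positive probability vector, $\mu$ and $v_q$ are built from it, and

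$$u=v_p,\qquad D=\mathcal E_\mu(u)+\mathcal E_p(u).$$

**Lemma B.1.** *Everywhere on $\mathcal X$, we have*
$$v_q\mu=(1-v_q)q\quad\text{for all }q\in\mathcal Q,\qquad \sum_qw(q)v_q(1-v_q)q=\ell\mu.$$
*Moreover, $\mu$ is a finite measure and $\kappa/3\le\mathbb E_pu\le1-\kappa/4$.*

**Lemma B.2.** *For every measurable $f:\mathcal X\to[0,1]$,*
$$|\langle\nabla f\rangle_p|\le2\sqrt{\alpha\,\mathcal E_p(f)}+\alpha,\qquad \operatorname{Var}_p(f)\le\frac{2\mathcal E_p(f)+4\alpha}\gamma .$$

**Lemma B.3.** *We have $\langle\nabla(u^2)\rangle_\mu\ge D/2-9\alpha$.*

**Lemma B.4.** *For every $q\in\mathcal Q$, we have $V(p,q)\lesssim\big(D+\mathcal E_\mu(v_q)+\alpha\big)/(\gamma\kappa^4)$.*

**Lemma B.5.** *For every $q\in\mathcal Q$, we have $\mathsf H^2(p,q)\le4\big(V(p,q)+V(q,p)\big)/\kappa$.*

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, and let $D_t$ be the value of $D$ at $w_t$. By Lemma B.1, every bounded measurable $g$ determined by those rounds satisfies

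$$\mathbb E_t\big[b_t\,g(X_t,Y_t)\big]=\ell\,\langle g\rangle_{\mu_t}.\tag{5}$$

**Step 1: the best model has low energy.** Abbreviate $\xi_t=\xi_t(p)$ and $s_t=s_t(p)$. Since $b_t\le1/4$, we have $|\xi_t|\le1/4$ and $\xi_t^2\le s_t\le1/4$. By (5) and Lemma B.3,

$$\mathbb E_t\xi_t\ge\ell(D_t/2-9\alpha),\qquad \mathbb E_ts_t\le\ell D_t.\tag{6}$$

The identity $1/(1+x)=1-x+x^2/(1+x)$ gives $1/(1+\xi_t/4)\le1-\xi_t/4+s_t/15$. We also have $1/(1+\xi_t/4)\le16/15$ and $e^{s_t/40}\le1+s_t/39$. Hence

$$M_t:=\frac{e^{s_t/40}}{1+\xi_t/4}\le1-\frac{\xi_t}4+\Big(\frac1{15}+\frac{16}{15\cdot39}\Big)s_t\le1-\frac{\xi_t}4+\frac{s_t}{10}.$$

By (6), $\mathbb E_tM_t\le\exp(-\ell D_t/40+9\ell\alpha/4)$. Therefore the product

$$\prod_{t=1}^nM_t\exp\big(\ell D_t/40-9\ell\alpha/4\big)$$

has expectation at most one. By Markov's inequality, it is at most $2/\delta$ with probability at least $1-\delta/2$. On the other hand, $\prod_t(1+\xi_t/4)=Nw_{n+1}(p)\le N$. Taking logarithms on this event gives

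$$\sum_{t=1}^ns_t(p)+\ell\sum_{t=1}^nD_t\le\tau.\tag{7}$$

In particular, $p\in\mathcal S$.

**Step 2: all retained models have low energy.** Fix $q\in\mathcal Q$. Since $e^{-x}\le1-x/2$ on $[0,1]$, equation (5) gives

$$\mathbb E_te^{-s_t(q)}\le\exp\big(-\ell\,\mathcal E_{\mu_t}(v_{t,q})/2\big).$$

Apply Markov's inequality to the corresponding product and take a union bound. With probability at least $1-\delta/2$, all $q\in\mathcal Q$ satisfy

$$\ell\sum_{t=1}^n\mathcal E_{\mu_t}(v_{t,q})\le2\sum_{t=1}^ns_t(q)+2\log(2N/\delta).\tag{8}$$

For $q\in\mathcal S$, the right-hand side is at most $3\tau$.

**Step 3: the error of the selected model.** Suppose that (7) and (8) hold. For each $q\in\mathcal S$ there is a time $t$ with $D_t+\mathcal E_{\mu_t}(v_{t,q})\le4\tau/(n\ell)$. Applying Lemma B.4 at that time gives

$$\zeta:=\max_{q\in\mathcal S}V(p,q)\lesssim\frac1{\gamma\kappa^4}\Big(\frac\tau{n\ell}+\alpha\Big)\lesssim\frac1{\gamma\kappa^4}\Big(\frac{\log(2N/\delta)}{\kappa n}+\alpha\Big).$$

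Since $\widehat q\in\mathcal S$, we have $V(p,\widehat q)\le\zeta$. Since $p\in\mathcal S$, rule (4) gives $V(\widehat q,p)\le\zeta$. By Lemma B.5,

$$\mathsf H^2(\widehat q,\pi)\le2\alpha+2\mathsf H^2(\widehat q,p)\le2\alpha+16\zeta/\kappa .$$

This proves the theorem. $\square$

**Proof of Corollary 2.** Run the learner with confidence $\delta/2$ for $C\log(2N/\delta)/(\gamma\kappa^6)$ steps. For large $C$ and small $c$, we have $\sqrt\alpha\le1/8$, and the output $\widetilde q$ satisfies $\mathsf H(\widetilde q,\pi)\le1/8$ with probability at least $1-\delta/2$. On that event, the class $\{q\in\mathcal Q:\mathsf H(q,\widetilde q)\le1/4\}$ contains $p$. It satisfies Assumption 2 with $\kappa=1/2$. Apply Theorem 1 to this class with confidence $\delta/2$ and fresh transitions. $\square$

**Proof of Remark 3(c).** Pool separately in each context, using common weights. The five lemmas hold for each $z$, with $\alpha(z)=\mathsf H^2(p(\cdot\mid z),\pi_z)$. The conclusions of Lemmas B.3–B.5 are linear in all quantities that depend on $z$, so they can be averaged. Steps 1–3 then apply to the averaged quantities. $\square$

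### B.3 Proofs of the lemmas

**Proof of Lemma B.1.** In both cases of the definition, $v_q\mu=(1-v_q)q$ and $\sum_qw(q)v_q^2=\ell$. Consequently,

$$\sum_qw(q)v_q(1-v_q)q=\sum_qw(q)v_q^2\mu=\ell\mu .$$

Since $v_q(1-v_q)\le1/4$, integration gives $\int\mu\le1/(4\ell)=2/\kappa$. On $\{p>0\}$ we have $u=1/(1+\mu/p)$. Jensen's inequality gives $\mathbb E_pu\ge1/(1+2/\kappa)\ge\kappa/3$.

If $q(x)>\mu(x)$, then $v_q(x)>1/2$. Hence $w\{q:q(x)>\mu(x)\}\le4\ell=\kappa/2$ for every $x$. Average the inequality

$$p\wedge q\le p\wedge\mu+p\,\mathbf 1\{q>\mu\}$$

over $q\sim w$ and integrate. Assumption 2 gives $\kappa\le\int p\wedge\mu+\kappa/2$. Therefore

$$1-\mathbb E_pu=\int_{\{p>0\}}\frac{p\mu}{p+\mu}\ge\frac12\int p\wedge\mu\ge\frac\kappa4.\qquad\square$$

**Proof of Lemma B.2.** Let $P,P'$ be probability measures with $\mathsf H^2(P,P')\le\alpha$, and let $|g|\le1$. The triangle and Cauchy–Schwarz inequalities, applied to square roots of densities, give

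$$\big|\|g\|_{L_2(P)}-\|g\|_{L_2(P')}\big|\le\sqrt\alpha,\qquad |Pg-P'g|\le\sqrt\alpha\,\big(\|g\|_{L_2(P)}+\|g\|_{L_2(P')}\big).\tag{9}$$

Take $P(dx,dy)=p(dx)K(x,dy)$ and $P'(dx,dy)=\pi(dx)K(x,dy)$. Their Hellinger distance equals $\mathsf H(p,\pi)$. For $g=\nabla f$, invariance gives $P'g=0$. Thus (9) yields the first claim, and also $\mathcal E_\pi(f)\le2\mathcal E_p(f)+2\alpha$.

Next apply (9) to $p$, $\pi$ and $g=f-\mathbb E_\pi f$. By Assumption 1 and $\gamma\le1$,

$$\operatorname{Var}_p(f)\le2\operatorname{Var}_\pi(f)+2\alpha\le\frac{\mathcal E_\pi(f)}\gamma+2\alpha\le\frac{2\mathcal E_p(f)+4\alpha}\gamma.\qquad\square$$

**Proof of Lemma B.3.** For all real $a,b$,

$$(1-a)(b^2-a^2)+a\big((1-b)^2-(1-a)^2\big)=(b-a)^2 .$$

By Lemma B.1, $(1-u)(\mu+p)=\mu$ and $u(\mu+p)=p$. Set $a=u(x)$ and $b=u(y)$, and integrate against $(\mu+p)(dx)K(x,dy)$. This gives

$$\langle\nabla(u^2)\rangle_\mu+\langle\nabla((1-u)^2)\rangle_p=D .$$

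We have $\mathcal E_p((1-u)^2)\le4\mathcal E_p(u)\le4D$. By Lemma B.2, the second term on the left is at most $4\sqrt{\alpha D}+\alpha\le D/2+9\alpha$. $\square$

**Proof of Lemma B.4.** Write $v=v_q$, $h=q/(p+q)$ and $\sigma^2=16\big(D+\mathcal E_\mu(v)+\alpha\big)/\gamma$. The energy of $v$ is controlled only under $\mu$, which may miss part of $p$. We therefore use functions that vanish on the missed part:

$$F=(1-u)^2v,\qquad G=u(1-u)(1-v),\qquad Z=F+G .$$

By Lemma B.1, both $pF$ and $qG$ equal $u(1-u)v\mu$. Hence $hZ=F$ on $\{p>0\}$.

For $f\in\{u,F,G\}$ we have

$$|\nabla f(x,y)|\le2|\nabla u(x,y)|+(1-u(x))\,|\nabla v(x,y)| .$$

Since $p(1-u)^2=\mu\,u(1-u)\le\mu/4$, it follows that $\mathcal E_p(f)\le8\mathcal E_p(u)+\mathcal E_\mu(v)/2$. Lemma B.2 then gives

$$\operatorname{Var}_p(f)\le\sigma^2\qquad\text{for }f\in\{u,F,G\}.\tag{10}$$

Next we bound $\mathbb E_pZ$ from below. The function $\phi(a)=a(1-a)^2$ is $1$-Lipschitz on $[0,1]$. Since $Z$ is a convex combination of $(1-u)^2$ and $u(1-u)$, we have $Z\ge\phi(u)$. By Lemma B.1, $\phi(\mathbb E_pu)$ is at least $\kappa/12$ if $\mathbb E_pu\le1/2$, and at least $\kappa^2/32$ otherwise. Together with (10), this gives $\mathbb E_pZ\ge\kappa^2/32-\sigma$.

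If $\sigma>\kappa^2/64$, then $\sqrt{V(p,q)}\le1/2\le32\sigma/\kappa^2$ and the claim holds. Otherwise $\mathbb E_pZ\ge\kappa^2/64$. From $hZ=F$ we get, $p$-almost surely,

$$h\,\mathbb E_pZ-\mathbb E_pF=h\,(\mathbb E_pZ-Z)+(F-\mathbb E_pF).$$

By (10) and $0\le h\le1$, the right-hand side has $L_2(p)$-norm at most $3\sigma$. Thus $\sqrt{V(p,q)}\le3\sigma/\mathbb E_pZ\le192\sigma/\kappa^2$. $\square$

**Proof of Lemma B.5.** Let $h=q/(p+q)$ and $A=\int pq/(p+q)$. Assumption 2 gives $A\ge\kappa/2$. Direct computation shows that

$$\mathbb E_ph=\mathbb E_q(1-h)=A,\qquad \mathbb E_ph^2+\mathbb E_q(1-h)^2=A .$$

Hence $V(p,q)+V(q,p)=A(1-2A)$. Since $\sqrt{pq}\ge2pq/(p+q)$, we also have $\mathsf H^2(p,q)\le2(1-2A)$. The claim follows. $\square$

## C Proof of Theorem 4

### C.1 Parts (i) and (ii)

Let $d=\lceil8\log N\rceil$ and $a=5\varepsilon\le1/2$. By the Gilbert–Varshamov bound, $\{\pm1\}^d$ contains at least $e^{d/8}\ge N$ vectors with pairwise Hamming distances at least $d/4$. Choose $N$ of them. On $\mathcal X=\{1,\dots,d\}\times\{\pm1\}$, with uniform law $\nu$, define

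$$q_\theta(j,s)=\frac{1+a\,s\,\theta_j}{2d},\qquad K_\theta(x,\cdot)=(1-\gamma)\delta_x+\gamma q_\theta .$$

Assumption 1 holds with equality for $\pi=q_\theta$. Assumption 2 holds with $\kappa=1/2$, because $q_\theta\ge\nu/2$. For distinct $\theta,\theta'$,

$$\mathsf H^2(q_\theta,q_{\theta'})\ge\tfrac14\big(\sqrt{1+a}-\sqrt{1-a}\big)^2\ge a^2/4>4\varepsilon^2 .$$

An estimate with error at most $\varepsilon$ therefore identifies $\theta$. Let $I$ be the mutual information between a uniform $\theta$ and the learner's transcript. Fano's inequality gives $I\ge\frac23\log N-\log2\ge\frac13\log N$.

Compare with the reference kernel $K_0(x,\cdot)=(1-\gamma)\delta_x+\gamma\nu$. The information $I$ is at most the largest KL divergence from a transcript under $K_\theta$ to the transcript under $K_0$. By convexity, for every $x$,

$$\mathsf{KL}\big(K_\theta(x,\cdot),K_0(x,\cdot)\big)\le\gamma\,\mathsf{KL}(q_\theta,\nu)\le\gamma a^2 .$$

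The chain rule gives $I\le25n\gamma\varepsilon^2$, which proves (i).

An output-only learner that selects $q$ sees a single draw from $qK_\theta$. Since $qK_0\ge\nu/2$,

$$\mathsf{KL}(qK_\theta,qK_0)\le\sum_x\frac{\gamma^2(q_\theta(x)-\nu(x))^2}{\nu(x)/2}=2\gamma^2a^2 .$$

Thus $I\le50n\gamma^2\varepsilon^2$, which proves (ii). $\square$

### C.2 Part (iii)

Put $\eta=\alpha/(16\gamma)\le1/16$, $\beta_1=\eta/9$ and $\beta_2=\eta$. On three states $\mathsf a,\mathsf b,\mathsf g$, define

$$K_i(\mathsf a,\mathsf g)=4\gamma\eta,\quad K_i(\mathsf b,\mathsf g)=4\gamma,\quad K_i(\mathsf g,\mathsf a)=\frac\eta{\eta+\beta_i},\quad K_i(\mathsf g,\mathsf b)=\frac{\beta_i}{\eta+\beta_i},$$

with the remaining mass on the diagonal. The kernel $K_i$ is reversible with respect to

$$\pi_i=c_i^{-1}\big(1,\ \beta_i,\ 4\gamma(\eta+\beta_i)\big),$$

where the normalizing constant satisfies $1\le c_i\le2$. For any $f$,

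$$\operatorname{Var}_{\pi_i}(f)\le\mathbb E_{\pi_i}(f-f_{\mathsf a})^2\le\frac4{c_i}\Big(\beta_i(f_{\mathsf b}-f_{\mathsf g})^2+\eta(f_{\mathsf a}-f_{\mathsf g})^2\Big)=\frac{\mathcal E_{\pi_i}(f)}{2\gamma}.$$

Let $\mathcal Q$ consist of the two laws $\pi_i$ conditioned on $\{\mathsf a,\mathsf b\}$. Both give $\mathsf a$ mass at least $1/2$, so Assumption 2 holds. Each is within squared Hellinger distance $2\pi_i(\mathsf g)\le16\gamma\eta=\alpha$ of its target, so Assumption 3 holds.

The two kernels differ only at $\mathsf g$, where an amortised learner never starts. Its output therefore has the same law on both instances. However,

$$\mathsf H(\pi_1,\pi_2)\ge\sqrt{\pi_2(\mathsf b)}-\sqrt{\pi_1(\mathsf b)}\ge\sqrt{\eta/2}-\sqrt\eta/3>\sqrt\eta/3 .$$

Hence, for some $i$, we have $\mathsf H^2(\widehat q,\pi_i)\ge\eta/36=\alpha/(576\gamma)$ with probability at least $1/2$. $\square$

### C.3 Part (iv)

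Let $\mathcal X=\{0,1,\dots,N\}$. For $i\ge1$ and $j\notin\{0,i\}$, put

$$\pi_i(i)=1-2\kappa,\qquad \pi_i(0)=\kappa,\qquad \pi_i(j)=\frac\kappa{N-1},$$

$$K_i(j,0)=K_i(0,i)=\frac12,\qquad K_i(0,j)=\frac1{2(N-1)},\qquad K_i(i,0)=\frac\kappa{2(1-2\kappa)},$$

with the remaining mass on the diagonal. Let $\mathcal Q=\{\pi_1,\dots,\pi_N\}$. The common mass at $0$ gives Assumption 2. The kernel $K_i$ is reversible with respect to $\pi_i$, and

$$\operatorname{Var}_{\pi_i}(f)\le\mathbb E_{\pi_i}(f-f_i)^2\le3\kappa(f_0-f_i)^2+\frac{2\kappa}{N-1}\sum_{j\notin\{0,i\}}(f_j-f_0)^2\le3\,\mathcal E_{\pi_i}(f).$$

Thus Assumption 1 holds with $\gamma=1/6$. Also $K_i^2(x,i)\ge1/4$ for every $x$, so the mixing time is bounded by an absolute constant.

For $i\ne j$, we have $\mathsf H^2(\pi_i,\pi_j)\ge2(\sqrt{1-2\kappa}-\sqrt\kappa)^2>1$. An output can therefore be within distance $1/2$ of at most one target.

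Let $K_0$ keep $0$ fixed and move every other state to $0$ with probability $1/2$, leaving it in place otherwise. The kernels $K_i$ and $K_0$ agree outside $\{0,i\}$. Runs of the learner under these two kernels can be coupled to coincide until some $X_t$ lies in $\{0,i\}$.

Consider the run under $K_0$, and let $i$ be uniform and independent of it. The probability that some $X_t$ equals $0$ is at most $n\kappa$. The probability that some $X_t$ equals $i$ is at most $n/N$. The output is within distance $1/2$ of $\pi_i$ with probability at most $1/N$. The average success probability under $K_i$ is therefore at most

$$n\kappa+\frac{n+1}N\le(2n+1)\kappa .$$

For this to reach $2/3$, we need $n\ge1/(4\kappa)$. $\square$
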